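\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Denominators of degree eight]{Denominators of degree eight for strictly
copositive and positive definite tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\bf Abstract.}\
It is shown that every positive definite form, of any degree and in any number
of variables, is a finite sum of squares of rational functions whose
denominators are positive definite forms of degree eight. Different squares may
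have different denominators. A weighted version gives a necessary and sufficient
condition for strict copositivity of a symmetric tensor, in the form of an
identity on $\R^n\setminus\{0\}$. For fixed order and dimension, the number of
squares is at most polynomial in the condition number, and polynomial growth
cannot be avoided in general. In dimensions three to five, positive definite
denominators of degree four suffice, and no smaller degree works for all orders.
For forms with real zeros, no absolute bound on the denominators exists.
\end{quote}

\section{\bf Introduction}

Let $\A=(a_{i_1\cdots i_m})$ be a real symmetric tensor of order $m\ge2$ and
dimension $n\ge2$. It determines, and is determined by, the form (homogeneous
polynomial)
$$\A x^m=\sum_{i_1,\dots,i_m=1}^n a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}.$$
The tensor is {\em positive definite} if $\A x^m>0$ for every real $x\ne0$.
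Following Qi \cite{Qi}, it is {\em copositive} if $\A x^m\ge0$ on $\R^n_+$, and
{\em strictly copositive} if $\A x^m>0$ on $\R^n_+\setminus\{0\}$.

Song and Qi \cite{SQ} described both kinds of copositivity by the eigenvalues of
principal sub-tensors. They also expressed strict copositivity by an inequality
on the whole space. Below, $x^+$ and $x^-$ are the positive and negative parts
of $x$, and $|x|$ is its Euclidean norm.

\begin{thm}[Song and Qi \cite{SQ}]\label{th:SQ}
For a symmetric tensor $\A$ of order $m$, the following hold.
\begin{itemize}
\item[(i)] $\A$ is copositive (strictly copositive) exactly when all
$H^{++}$-eigenvalues of all its principal sub-tensors are nonnegative
(positive).
\item[(ii)] $\A$ is strictly copositive exactly when some $\gamma\ge0$ makes
$\A x^m+\gamma|x^-|^m$ positive on $\R^n\setminus\{0\}$.
\end{itemize}
\end{thm}

Part (ii) replaces one inequality by another. It is natural to ask for an
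identity on the whole space which makes the sign evident, and to ask how
complicated its terms have to be. For a nonnegative form $f$, this is the
quantitative side of Hilbert's seventeenth problem. Artin \cite{Ar} proved that
\begin{equation}\label{eq:artin}
f=\sum_{j=1}^N\Big(\frac{p_j}{q_j}\Big)^2
\end{equation}
for suitable polynomials $p_j,q_j$. Lombardi, Perrucci and Roy \cite{LPR}
bounded their degrees by a tower of five exponentials. For a positive definite
form of degree $m$, Reznick \cite{Re} showed that $|x|^{2k}f$ is a sum of
squares of forms for some $k=O(nm^2\kappa)$. Here the {\em condition number}
$\kappa$ is the ratio of the maximum of $f$ on the unit sphere to its minimum.
In the other direction, Blekherman, Gouveia and Pfeiffer \cite{BGP} found
quartics for which a {\em common} denominator must have degree at least linear
in $n$. The degrees in the polynomial certificates of Putinar \cite{Pu} may also
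grow without bound as the minimum tends to zero; see Stengle \cite{St}, and
\cite{TB,ZG} for recent estimates. For certificates of copositivity based on
sums of squares, see Nie, Yang and Zhang \cite{NYZ} and Schweighofer and Vargas
\cite{SV}.

In this paper we prove that, under strict positivity, the individual
denominators need not grow with $m$, $n$ or $\kappa$. Every positive definite
form has a representation \eqref{eq:artin} with
$$q_j\ \text{positive definite},\qquad \deg q_j=8,\qquad \deg p_j=\tfrac m2+8$$
(Theorem \ref{th:pd}). Every strictly copositive tensor has such a
representation with weights $x_i$ when $m$ is odd, and with weights $1$ and
$x_ix_j$ when $m$ is even (Theorem \ref{th:cop}). There is a similar version of
Putinar's theorem (Corollary \ref{co:put}). The proof is constructive. For
positive definite and strictly copositive tensors it gives
$N\le C(m,n)\kappa^{O(n^3)}$. For $n\le5$ the degree eight can be lowered to
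four, although we then claim no bound on $N$.

The last section shows, already for $n=3$, that strict positivity is needed,
that $N$ may have to grow like a power of $\kappa$, and that positive definite
denominators of degree two do not suffice. We do not know whether eight is the
best constant for $n\ge6$. Our results give no new bound for a common
denominator.

The outline of the proof is to multiply a certificate adapted to a point by a
kernel concentrated near that point, and then to average. Averaging against
polynomial kernels is the method of Reznick \cite{Re} and of Fang and Fawzi
\cite{FF}. Our local certificate is a penalty term like the one in Theorem
\ref{th:SQ}(ii), with the orthant replaced by a line. Our kernel is a rational
function of fixed degree, concentrated on a thin shell around the point. The
difficulty is that the error in replacing the average by a finite sum is a
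rational function of very high degree. A divergence identity splits this error
into fractions of bounded degree and small total size, which can be absorbed one
at a time. The approach was suggested by Hindmarsh's theorem \cite{Hi}, by which
Pick matrices of order three already force analyticity; that theorem is not used
below.

\section{\bf Preliminaries and Basic facts}

Let $S$ be the unit sphere of $\R^n$, and let $\av{F}$ be the mean of a function
$F$ over $S$. For $a\in S$ put $h_a(x)=(a^Tx)^2$. For a real or complex form
$G$, let $\|G\|$ be the sum of the moduli of its coefficients. Then
$\|GH\|\le\|G\|\,\|H\|$, and $|G|\le\|G\|$ on $S$. Forms are real unless we say
otherwise. The letters $c,C$ denote positive constants which depend only on $m$
and $n$ and may change from line to line.

A {\em principal sub-tensor} $\mathcal B$ of $\A$ is obtained by restricting all
indices to a nonempty subset of $\{1,\dots,n\}$. A real number $\lambda$ is an
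{\em $H^{++}$-eigenvalue} of $\mathcal B$ if some vector $v$ with positive
entries satisfies $\partial(\mathcal Bv^m)/\partial v_i=m\lambda v_i^{m-1}$ for
all $i$.

A form is called {\em sos} if it is a sum of squares of forms. For even integers
$d,D\ge0$, let $\Sigma_d(D)$ be the cone of finite sums
$$\sum_j (p_j/q_j)^2,$$
where $q_j$ is a positive definite form of degree $D$ and $p_j$ is a form of
degree $d/2+D$. Multiplying $p_j$ and $q_j$ by $|x|^2$ shows that
$\Sigma_d(D)\subset\Sigma_d(D+2)$. By diagonalizing a Gram matrix, the squares
with one and the same denominator can be replaced by at most $C$ squares, when
$d\le m$ and $D\le8$. So it is enough to count denominators. We identify a
homogeneous function of known degree with its restriction to $S$.

\begin{lem}\label{le:mono}
Let $G$ be a form of even degree $d$, and let $y=(x_2,\dots,x_n)$.
\begin{itemize}
\item[(i)] The form $\|G\|\,|x|^d+G$ is sos.
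\item[(ii)] If every monomial of $G$ has degree at least two in $y$, then
$\|G\|\,|x|^{d-2}|y|^2+G$ is sos.
\end{itemize}
\end{lem}

\begin{proof}
Put $U=|x|^d$ in (i) and $U=|x|^{d-2}|y|^2$ in (ii). Write a monomial of $G$ as
$uv$, where $u,v$ are monomials of degree $d/2$; in (ii), let each of them
contain a variable of $y$. Then $U-u^2$ and $U-v^2$ are nonnegative combinations
of squares of monomials. Hence
$$U\pm uv=\tfrac12(U-u^2)+\tfrac12(U-v^2)+\tfrac12(u\pm v)^2$$
is sos. Now sum over the terms of $G$.
\end{proof}

The next lemma is the local certificate. It uses positivity at a single point.

\begin{lem}\label{le:pen}
Let $g$ be a form of even degree $d$, $2\le d\le m$, and let $a\in S$. Suppose
that $g(a)\ge2$ and $\|g\|\le K$. Then
$$g-|x|^d+\gamma|x|^{d-2}\big(|x|^2-h_a\big)$$
is sos for every $\gamma\ge CK^2$.
\end{lem}

\begin{proof}
Note that $K\ge2$. A rotation changes norms by at most a factor $C$, so we may
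take $a=(1,0,\dots,0)^T$. Then $|x|^2-h_a=|y|^2$ and
$$g-|x|^d=\alpha x_1^d+x_1^{d-1}l(y)+G,$$
where $\alpha\ge1$, $l$ is linear, and every monomial of $G$ has degree at least
two in $y$. The right side equals
$$(\alpha-1)x_1^d+x_1^{d-2}\big(x_1+\tfrac12l(y)\big)^2
+\big(G-\tfrac14x_1^{d-2}l(y)^2\big).$$
The last bracket has norm at most $CK^2$, and Lemma \ref{le:mono}(ii) applies to
it.
\end{proof}

A function $E$ on $S$ is called {\em $(\theta,D)$-small, with $N$ terms}, if
$E=\sum_{l=1}^NF_l/q_l^2$, where the $q_l$ are positive definite forms of degree
$D$, the $F_l$ are forms of degree $2D$, and for some $\rho>0$
\begin{equation}\label{eq:small}
q_l^2-\rho|x|^{2D}\ \text{is sos for every }l,\qquad
\sum_l\|F_l\|\le\theta\rho .
\end{equation}

\begin{lem}\label{le:abs}
Let $E$ be $(\theta,D)$-small with $N$ terms, and let $P$ be a form of even
degree $d$. Then $\theta\|P\|\,|x|^d+PE\in\Sigma_d(D)$, with at most $N+1$
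denominators.
\end{lem}

\begin{proof}
Put $M_l=\|P\|\,\|F_l\|$. By Lemma \ref{le:mono}(i) and \eqref{eq:small}, the
form
$$\frac{M_l}{\rho}|x|^dq_l^2+PF_l
=\frac{M_l}{\rho}|x|^d\big(q_l^2-\rho|x|^{2D}\big)
+\big(M_l|x|^{d+2D}+PF_l\big)$$
is sos. Divide by $q_l^2$, sum over $l$, and use
$\sum_lM_l/\rho\le\theta\|P\|$.
\end{proof}

\section{\bf Partitions of Unity by Rational Functions}

Fix a complex number $\zeta$ whose distance $\eta$ from the interval $[0,2]$
satisfies $0<\eta\le1$. Let $B=\{b\in\R^n;\ |b|^2\le2\}$. For $b\in B$ put
$$Q_b(x)=\zeta|x|^2-(b^Tx)^2,\qquad R_b(x)=\frac{|x|^2}{Q_b(x)}.$$
Thus $\|Q_b\|\le C$, and $|Q_b|\ge\eta$ on $S$. In this section we abbreviate
$$s=|b|^2,\qquad t=b^Tx,$$
so that $R_b=1/(\zeta-t^2)$ on $S$.

Let $0<\delta\le1$. Sums over $b$ run over $B\cap\delta\mathbb Z^n$. An
{\em edge} is a pair $(b,b')$ of points of this set with $b'=b+\delta e_i$ for a
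standard unit vector $e_i$. There are at most $C\delta^{-n}$ points and edges. A
{\em remainder of size at most $\tau$} is a function on $S$ of the form
\begin{equation}\label{eq:rem}
\sum_{\text{edges }(b,b')}\frac{G_{b,b'}}{Q_b^2\,Q_{b'}},\qquad
\sum\|G_{b,b'}\|\le\tau,
\end{equation}
where the $G_{b,b'}$ are complex forms of degree six. Its modulus is at most
$\eta^{-3}\tau$. Also, a constant $z$ is a remainder of size at most $C|z|$.
Therefore
\begin{equation}\label{eq:center}
\parbox{0.82\textwidth}{if $F$ is a constant plus a remainder of size at most
$\tau$, then $F-\av F$ is a remainder of size at most $C\eta^{-3}\tau$.}
\end{equation}

We first prove a lattice version of the divergence theorem. All derivatives are
taken with respect to $b$.

\begin{lem}\label{le:div}
Let $Y_i(b)=P_i(b)/Q_b$ for $i=1,\dots,n$, where $P_i(b)$ is a complex quadratic
form in $x$. Suppose that its coefficients are functions of $b\in\R^n$ of $C^2$
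norm at most $L$ which vanish for $|b|>\sqrt2-\delta$. Then
$\delta^n\sum_b\dv Y(b)$ is a remainder of size at most $CL\delta$.
\end{lem}

\begin{proof}
For an edge $(b,b+\delta e_i)$ and $0\le u\le\delta$, put
$$G(u)=Q_b^2\,Q_{b+ue_i}\big(Y_i(b+ue_i)-Y_i(b)-u\,\partial_iY_i(b)\big).$$
All denominators cancel, so $G(u)$ is a form of degree six in $x$. We have
$G(0)=G'(0)=0$ and $\|G''(u)\|\le CL$. Hence $\|G(\delta)\|\le CL\delta^2$, and
$$\delta\,\partial_iY_i(b)=Y_i(b+\delta e_i)-Y_i(b)
-\frac{G(\delta)}{Q_b^2\,Q_{b+\delta e_i}}.$$
Sum over all edges. Every lattice point at which $Y_i$ or $\partial_iY_i$ is
nonzero has all its neighbours in $B$. So the left sides add up to
$\delta\sum_b\dv Y(b)$, and the differences on the right telescope to zero.
Multiplication by $\delta^{n-1}$ finishes the proof.
\end{proof}

The integral of $R_b$ against a radial function of $b$ is constant on $S$, by
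symmetry. The next lemma says that its Riemann sums are close to a constant in
the much stronger sense of \eqref{eq:rem}.

\begin{lem}\label{le:rad}
Let $\phi$ be a smooth complex function on $\R$ with support in $[1,s_0]$, where
$s_0<2$, and let $\delta\le\sqrt2-\sqrt{s_0}$.
\begin{itemize}
\item[(i)] The function $\delta^n\sum_b\phi(s)R_b$ differs from its mean by a
remainder of size at most $C\eta^{-n-5}\|\phi\|_{C^1}\delta$.
\item[(ii)] The function $\delta^n\sum_b\phi(s)R_b^2$ differs from its mean by a
remainder whose size tends to zero as $\delta\to0$, for fixed $\zeta$ and
$\phi$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $x\in S$. The vector field $b\mapsto b-tx$ has divergence $n-1$. It is
orthogonal to $x$, and hence to $\nabla R_b=2tR_b^2\,x$. Moreover
$b^T(b-tx)=s-t^2$, and
\begin{equation}\label{eq:st}
(s-t^2)R_b=(s-\zeta)R_b+1.
\end{equation}
So for every smooth function $\beta$,
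\begin{equation}\label{eq:key}
\dv\big(\beta(s)R_b\,(b-tx)\big)
=\big((n-1)\beta(s)+2(s-\zeta)\beta'(s)\big)R_b+2\beta'(s).
\end{equation}
Using a continuous branch of $\log(s-\zeta)$ on $[0,2]$, take
$$\beta(s)=-\frac12(s-\zeta)^{-(n-1)/2}\int_s^2\phi(u)(u-\zeta)^{(n-3)/2}\,du.$$
This function is smooth on $[0,2]$, vanishes for $s\ge s_0$, and satisfies
$$(n-1)\beta+2(s-\zeta)\beta'=\phi.$$
Since $\eta\le|s-\zeta|\le3$, we have $|\beta|\le C\eta^{-n}\|\phi\|_{C^1}$. The
differential equation then gives
$\|\beta\|_{C^2}\le C\eta^{-n-2}\|\phi\|_{C^1}$.

Apply Lemma \ref{le:div} with $P_i(b)=\beta(s)(b_i|x|^2-tx_i)$. The last term of
\eqref{eq:key} does not depend on $x$. Hence $\delta^n\sum_b\phi(s)R_b$ is a
constant plus a remainder of size at most $C\eta^{-n-2}\|\phi\|_{C^1}\delta$.
Now use \eqref{eq:center}.

(ii) Since $b^T\nabla R_b=2t^2R_b^2=2\zeta R_b^2-2R_b$, we have
$$2\zeta\phi(s)R_b^2=\dv\big(\phi(s)R_b\,b\big)
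-\big((n-2)\phi(s)+2s\phi'(s)\big)R_b .$$
Apply Lemma \ref{le:div} to the first term and (i) to the second, and then use
\eqref{eq:center}.
\end{proof}

\begin{thm}\label{th:part}
Let $0<\theta\le1/8$. Let $D=8$, or let $D=4$ and $n\le5$. Then there are points
$a_1,\dots,a_N\in S$, a number $\theta'\in[0,4\theta]$, and functions
$\omega_j=|x|^4/v_j$, where each $v_j$ is a positive definite sos quartic form,
such that on $S$
\begin{equation}\label{eq:part}
\sum_j\omega_j=1+E_0,\qquad \sum_j(1-h_{a_j})\,\omega_j=\theta'+E_1,
\end{equation}
and $E_0,E_1$ are $(\theta,D)$-small. For $D=8$, the number $N$ and the numbers
of terms of $E_0,E_1$ are at most $C\theta^{-18n^3}$.
\end{thm}

\begin{proof}
For $b\ne0$ write $h=h_{b/|b|}$, so that $1-h=(s-t^2)/s$. When $x$ is uniformly
distributed on $S$, the density of $h$ on $(0,1)$ is proportional to
\begin{equation}\label{eq:dens}
h^{-1/2}(1-h)^{(n-3)/2}.
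\end{equation}
We shall choose $\zeta$, a smooth function $\psi\ge0$ with support in $[1,2)$,
and kernels $k_b$, each a positive multiple of $|x|^4/|Q_b|^2$, such that
\begin{equation}\label{eq:conc}
\av{(1-h)k_b}\le4\theta\av{k_b}\qquad\text{whenever }\psi(s)>0.
\end{equation}
Given these, put
$$F_0=\delta^n\sum_b\psi(s)k_b,\qquad F_1=\delta^n\sum_b\psi(s)(1-h)k_b.$$
For the lattice points $b$ with $\psi(s)>0$, take $b/|b|$ as the points $a_j$
and $\delta^n\psi(s)k_b/\av{F_0}$ as the functions $\omega_j$. Then
\eqref{eq:part} holds with
$$\theta'=\frac{\av{F_1}}{\av{F_0}}\le4\theta,\qquad
E_i=\frac{F_i-\av{F_i}}{\av{F_0}}\quad(i=0,1).$$
It remains to make the choices and to check that $E_0$ and $E_1$ are small.

\smallskip
{\em Case $D=8$.} Take $\zeta=1+\eta\sqrt{-1}$, with $\eta$ to be fixed, and
$$k_b=-\im R_b=\frac{\eta}{(1-t^2)^2+\eta^2}\quad\text{on }S.$$
Take $\psi(s)=\psi_0((s-1)/\theta)$, where $\psi_0\ge0$ is a fixed nonzero
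smooth function with support in $[1,2]$. Suppose that $\psi(s)>0$, so that
$1+\theta\le s\le1+2\theta$. The interval $(1-\eta)/s\le h\le1/s$ has length at
least $\eta/2$. On it, $k_b\ge1/(2\eta)$ and $1-h\ge\theta/2$. By
\eqref{eq:dens},
$$\av{k_b}\ge c_0\theta^n,$$
where $c_0\in(0,1)$ depends only on $n$. By considering separately
$1-t^2\le\theta$ and $1-t^2>\theta$, we also get
$$(1-h)k_b\le(2\theta+1-t^2)k_b\le3\theta k_b+\eta/\theta .$$
Hence \eqref{eq:conc} holds with $\eta=c_0\theta^{n+2}$.

By \eqref{eq:st}, $-F_0$ and $-F_1$ are the imaginary parts of the sums in Lemma
\ref{le:rad}(i) for $\phi=\psi$ and $\phi=(s-\zeta)\psi/s$. Both functions have
$C^1$ norm at most $C/\theta\le C/\eta$ and support in $[1,5/4]$. For
$\delta\le c\theta$ we have $\delta^n\sum_b\psi(s)\ge c\theta$, since $\psi(s)$
is bounded below on a spherical shell of thickness $c\theta$. Thus
$\av{F_0}\ge c\theta^{n+1}\ge c\eta$. So $E_0$ and $E_1$ are imaginary parts of
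remainders of size at most $C\eta^{-n-7}\delta$.

For an edge $(b,b')$, let $q=|Q_b|^2|Q_{b'}|^2$. This is a positive definite
form of degree eight, and
$$\frac{G}{Q_b^2Q_{b'}}
=\frac{G\,\overline{Q_b}^{\,2}\,\overline{Q_{b'}}\,|Q_{b'}|^2}{q^2}.$$
The new numerator has degree $16$ and norm at most $C\|G\|$. Since
$|Q_b|^2-\eta^2|x|^4$ is a square, $q^2-\eta^8|x|^{16}$ is sos. Therefore
\eqref{eq:small} holds with $\rho=\eta^8$ if we take
$\delta=c\,\theta\,\eta^{n+15}$. Finally $(n+2)(n+15)+1\le18n^2$, so the number
of points and edges is at most $C\delta^{-n}\le C\theta^{-18n^3}$.

\smallskip
{\em Case $D=4$, $n\le5$.} Take $\zeta=2+\eta$ and $k_b=R_b^2$. Let $\psi\ge0$
be a nonzero smooth function with support in $[2-\eta,2-\eta/2]$. If
$\psi(s)>0$, then on $S$
$$\frac{1}{4(\eta+1-h)^2}\le k_b\le\frac1{(1-h)^2}.$$
The upper bound gives $(1-h)k_b\le\theta k_b+1/\theta$. For $n\le5$, the
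function $(1-h)^{-2}$ is not integrable against \eqref{eq:dens}. So the lower
bound gives $\av{k_b}\ge\theta^{-2}$ for all these $b$, once $\eta$ is small
enough. Fix such an $\eta$. Then \eqref{eq:conc} holds.

By \eqref{eq:st}, $(1-h)k_b=s^{-1}\big((s-\zeta)R_b^2+R_b\big)$. Also
$\av{F_0}$ has a positive limit as $\delta\to0$. By Lemma \ref{le:rad}, $E_0$
and $E_1$ are remainders whose sizes tend to zero with $\delta$. Their
numerators may be taken real, since the $Q_b$ are now real. For an edge, let
$q=Q_bQ_{b'}$, so that $G/(Q_b^2Q_{b'})=GQ_{b'}/q^2$. Each $Q_b-\eta|x|^2$ is a
nonnegative quadratic form, so $q$ is positive definite and $q^2-\eta^4|x|^8$ is
sos. Hence \eqref{eq:small} holds with $\rho=\eta^4$ for small $\delta$.
\end{proof}

\section{\bf Strictly Copositive Tensors and Denominators of Bounded Degree}

We begin with a general statement for weighted sums of squares.

\begin{thm}\label{th:main}
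Let $f$ be a form of degree $m$, and let $w_1,\dots,w_r$ be forms such that each
$d_i=m-\deg w_i$ is even and nonnegative. Suppose that for every $a\in S$ there
are forms $f_{i,a}$ of degree $d_i$ with
\begin{equation}\label{eq:loc}
f=\sum_{i=1}^rw_if_{i,a},\qquad f_{i,a}(a)>0\quad(i=1,\dots,r).
\end{equation}
Then
$$f=\sum_{i=1}^rw_i\sigma_i,\qquad\sigma_i\in\Sigma_{d_i}(8).$$
If $f_{i,a}(a)\ge2$ and $\|f_{i,a}\|\le K$ for all $i$ and $a$, then at most
$CK^{36n^3}$ squares are needed in each $\sigma_i$. If $n\le5$, there is also a
representation with $\sigma_i\in\Sigma_{d_i}(4)$.
\end{thm}

\begin{proof}
Forms which satisfy \eqref{eq:loc} at $a$ also satisfy it near $a$. By
compactness, finitely many choices serve all of $S$. After multiplying $f$ by a
positive number, we may therefore assume that $f_{i,a}(a)\ge2$ and
$\|f_{i,a}\|\le K$ for some $K$. Let $\gamma=CK^2\ge K$ be as in Lemma
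\ref{le:pen}, and put
$$g_{i,a}=f_{i,a}-|x|^{d_i}+\gamma|x|^{d_i-2}\big(|x|^2-h_a\big).$$
Then $|x|^4g_{i,a}$ is sos. This is Lemma \ref{le:pen} when $d_i\ge2$, and is
immediate when $d_i=0$. On $S$ we have
\begin{equation}\label{eq:one}
f=\sum_iw_i\big(g_{i,a}+1-\gamma(1-h_a)\big).
\end{equation}

Let $D=8$, or let $D=4$ and $n\le5$. Apply Theorem \ref{th:part}, with $\theta$
to be fixed. Multiply \eqref{eq:one} for $a=a_j$ by $\omega_j$, and sum over
$j$. The left side becomes $(1+E_0)f$. Move $E_0f=\sum_iw_if_{i,a_1}E_0$ to the
right. We obtain $f=\sum_iw_i\sigma_i$, where
$$\sigma_i=\sum_jg_{i,a_j}\omega_j+(1-\gamma\theta')|x|^{d_i}
+\big(|x|^{d_i}-f_{i,a_1}\big)E_0-\gamma|x|^{d_i}E_1 .$$
The identity holds on $S$, and hence on $\R^n\setminus\{0\}$ by homogeneity.

Each term $g_{i,a_j}\omega_j=|x|^4g_{i,a_j}v_j/v_j^2$ lies in
$\Sigma_{d_i}(4)$. By Lemma \ref{le:abs}, the sum of the other three terms lies
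in $\Sigma_{d_i}(D)$ provided that
$$1-4\gamma\theta\ \ge\ \theta\,\big\||x|^{d_i}-f_{i,a_1}\big\|
+\theta\gamma\,\big\||x|^{d_i}\big\|.$$
This holds for $\theta=c/K^2$. For $D=8$, the number of denominators is at most
$C\theta^{-18n^3}\le CK^{36n^3}$.
\end{proof}

\begin{thm}\label{th:pd}
Let $\A$ be a symmetric tensor of even order $m$ and dimension $n$.
\begin{itemize}
\item[(i)] If $1\le\A x^m\le\kappa$ on $S$, then $\A x^m\in\Sigma_m(8)$, with at
most $C\kappa^{36n^3}$ squares.
\item[(ii)] $\A$ is positive definite if and only if
$\A x^m-\varepsilon|x|^m\in\Sigma_m(8)$ for some $\varepsilon>0$. If $n\le5$,
the same is true with $\Sigma_m(4)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Apply Theorem \ref{th:main} with $r=1$, $w_1=1$ and $f=f_{1,a}=2\A x^m$. We
may take $K=C\kappa$.

(ii) If $\A$ is positive definite, then so is $\A x^m-\varepsilon|x|^m$ for
small $\varepsilon>0$, and Theorem \ref{th:main} applies to it. Conversely, the
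denominators have no zeros on $S$, so the representation gives
$\A x^m\ge\varepsilon$ on $S$.
\end{proof}

For copositivity, use the weights
$$W=\begin{cases}\{x_1,\dots,x_n\},& m\text{ odd},\\
\{1\}\cup\{x_ix_j;\ i<j\},& m\text{ even},\end{cases}$$
and let
$$\mathcal M(D)=\Big\{\sum_{w\in W}w\sigma_w;\
\sigma_w\in\Sigma_{m-\deg w}(D)\Big\}.$$
Every member of $\mathcal M(D)$ is nonnegative on $\R^n_+\setminus\{0\}$.

\begin{thm}\label{th:cop}
Let $\A$ be a symmetric tensor of any order $m\ge2$ and dimension $n$.
\begin{itemize}
\item[(i)] If $\A x^m\ge1$ on $S\cap\R^n_+$ and $|\A x^m|\le\kappa$ on $S$, then
$\A x^m\in\mathcal M(8)$, with at most $C\kappa^{108n^3}$ squares.
\item[(ii)] $\A$ is strictly copositive if and only if
$\A x^m-\varepsilon\sum_ix_i^m\in\mathcal M(8)$ for some $\varepsilon>0$. If
$n\le5$, the same is true with $\mathcal M(4)$.
\end{itemize}
\end{thm}

\begin{proof}
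(i) Let $f=\A x^m$ and $a\in S$. We first find numbers $\lambda_w$ with
\begin{equation}\label{eq:lam}
f(a)=\sum_{w\in W}\lambda_ww(a),\qquad c\le\lambda_w\le C\kappa^3 .
\end{equation}
Since $\|f\|\le C\kappa$, we have $f(a)\ge|a^+|^m-C\kappa|a^-|$. So there is
$\rho=c/\kappa\le1$ such that $|a^-|\le\rho$ implies $f(a)\ge1/2$ and
$\sum_ww(a)\ge1/2$. In that case take all $\lambda_w$ equal to
$f(a)/\sum_ww(a)$. If $|a^+|\le\rho$, use the numbers found for $-a$; this is
possible because $f$ and all the weights have the same parity. In the remaining
case, $a$ has a coordinate above $\rho/\sqrt n$ and a coordinate below
$-\rho/\sqrt n$. Hence one weight is at least $\rho^2/n$ at $a$, and another is
at most $-\rho^2/n$. Start with all $\lambda_w=1$, and increase the coefficient
of one of these two weights until the equation in \eqref{eq:lam} holds. The
increase is at most $C\kappa/\rho^2\le C\kappa^3$.

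The form
$$g=f-\sum_{w\in W}\lambda_w\,w\,|x|^{m-\deg w}$$
vanishes at $a$, and $\|g\|\le C\kappa^3$. We write it as $\sum_wwg_w$ with
$g_w(a)=0$. If $m$ is even, take $g_w=g$ for $w=1$ and $g_w=0$ otherwise. If $m$
is odd, put $v=\frac1m\nabla g(a)$. Euler's identity gives $v^Ta=0$, and shows
that the vector of forms
$$G(x)=\tfrac1m\nabla g(x)-(a^Tx)^{m-2}\big((a^Tx)v-(v^Tx)a\big)$$
satisfies $x^TG(x)=g(x)$ and $G(a)=0$. Take $g_{x_i}=G_i$.

In both cases, the forms $f_{w,a}=\lambda_w|x|^{m-\deg w}+g_w$ satisfy
\eqref{eq:loc}, with $f_{w,a}(a)\ge c$ and $\|f_{w,a}\|\le C\kappa^3$. So
Theorem \ref{th:main} applies to a constant multiple of $f$, with
$K=C\kappa^3$. For $n\le5$ it also gives $f\in\mathcal M(4)$.

(ii) If $\A$ is strictly copositive, then $\A x^m-\varepsilon\sum_ix_i^m$ is
positive on $S\cap\R^n_+$ for small $\varepsilon>0$, and the proof of (i)
applies to a positive multiple of it. Conversely, the representation gives
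$\A x^m\ge\varepsilon\sum_ix_i^m>0$ on $\R^n_+\setminus\{0\}$.
\end{proof}

Thus certificates of one fixed degree determine the least eigenvalue in Theorem
\ref{th:SQ}(i) exactly.

\begin{cor}\label{co:eig}
The least $H^{++}$-eigenvalue among the principal sub-tensors of a symmetric
tensor $\A$ equals
$$\sup\Big\{\lambda\in\R;\ \A x^m-\lambda\sum_ix_i^m\in\mathcal M(8)\Big\}.$$
\end{cor}

\begin{proof}
Let $\lambda_*=\min\{\A x^m;\ x\ge0,\ \sum_ix_i^m=1\}$. The tensor with form
$\A x^m-\lambda\sum_ix_i^m$ is copositive exactly for $\lambda\le\lambda_*$, and
strictly copositive exactly for $\lambda<\lambda_*$. By Theorem \ref{th:cop},
the supremum is $\lambda_*$. Subtracting $\lambda\sum_ix_i^m$ lowers all the
eigenvalues by $\lambda$. So Theorem \ref{th:SQ}(i), applied with
$\lambda=\lambda_*$, shows that the least eigenvalue is also $\lambda_*$.
\end{proof}

\begin{cor}\label{co:put}
Let $f,g_1,\dots,g_r$ be polynomials on $\R^n$ of degree at most an even number
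$m$, where $g_1=R^2-|x|^2$. Suppose that $f>0$ on
$\{g_1\ge0,\dots,g_r\ge0\}$, and put $g_0=1$. Then there is a finite
representation
$$f=\sum_{i=0}^rg_i\sum_j\Big(\frac{p_{ij}}{q_{ij}}\Big)^2$$
in which $q_{ij}>0$ on $\R^n$, $\deg q_{ij}=8$, and
$\deg(g_ip_{ij}^2)\le m+16$.
\end{cor}

\begin{proof}
Add a variable $x_0$ and write $z=(x_0,x)$. Homogenize $g_1$ to degree two and
$f,g_2,\dots,g_r$ to degree $m$. Call the results $w_1$ and $F,w_2,\dots,w_r$,
and put $w_0=1$. Let $a$ be a unit vector in $\R^{n+1}$. If all $w_i(a)\ge0$,
then $w_1(a)\ge0$ forces $a_0\ne0$, and the hypothesis gives $F(a)>0$. Otherwise
some $w_i(a)<0$. In either case there are $\lambda_i>0$ with
$F(a)>\sum_{i\ge1}\lambda_iw_i(a)$. Then \eqref{eq:loc} holds for $F$, with
$f_{i,a}=\lambda_i|z|^{m-\deg w_i}$ for $i\ge1$ and
$f_{0,a}=F-\sum_{i\ge1}w_if_{i,a}$. Apply Theorem \ref{th:main} and set $x_0=1$.
\end{proof}

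\section{\bf Lower Bounds for Three-dimensional Tensors}

Robinson's form \cite{Ro}
$$\sum_{i=1}^3x_i^6-\sum_{i\ne j}x_i^4x_j^2+3x_1^2x_2^2x_3^2$$
is nonnegative. It vanishes at the ten projective points $(1,\pm1,\pm1)$,
$(1,\pm1,0)$, $(1,0,\pm1)$, $(0,1,\pm1)$, and no nonzero cubic form vanishes at
all of them. After a linear change of variables and dehomogenization, we obtain
a nonzero polynomial $P(X,Y)\ge0$ of degree at most six. It vanishes on a set
$Z\subset(-1,1)^2$ of ten points which lies on no curve of degree at most three.

Following Choi, Lam and Reznick \cite{CLR}, we multiply the zeros by
substituting a Chebyshev polynomial $T_k$. Let $\varphi(u)=T_k(2u-3)$, and put
$$f_k(x)=x_3^{6k}\,P\big(\varphi(x_1/x_3),\varphi(x_2/x_3)\big).$$
This is a nonzero nonnegative ternary form of degree $6k$.

We also use the inequality of Brudnyi and Ganzburg \cite{BG}. If $q$ is a
polynomial of degree at most $D$, $\Delta\subset\R^2$ is a convex body, and
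$E\subset\Delta$ has area $|E|>0$, then
\begin{equation}\label{eq:remez}
\sup_\Delta|q|\le\big(8|\Delta|/|E|\big)^D\sup_E|q|.
\end{equation}

\begin{thm}\label{th:low}
Let $k>D\ge1$ and $\varepsilon\ge0$. Suppose that
\begin{equation}\label{eq:rep}
f_k+\varepsilon|x|^{6k}=\sum_{j=1}^Nw_j\Big(\frac{p_j}{q_j}\Big)^2,
\end{equation}
where $w_j\in\{1,x_1x_2,x_1x_3,x_2x_3\}$, the $p_j$ are forms, the $q_j$ are
nonzero forms of degree at most $D$, and each term is homogeneous of degree
$6k$. Then $\varepsilon>0$ and
$$N\ge c\,\varepsilon^{-1/(2D+1)},$$
where $c>0$ depends only on $k$.
\end{thm}

\begin{proof}
Set $x_3=1$ and let $\Delta=[1,2]^2$. The polynomial $\varphi$ takes each value
in $(-1,1)$ at $k$ distinct points of $(1,2)$. So the preimage $Z_k$ of $Z$
under $(\varphi,\varphi)$ is a union of ten $k\times k$ grids in $\Delta$, and
$f_k=0$ on $Z_k$.

We claim that no nonzero polynomial $p$ of degree less than $4k$ vanishes on
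$Z_k$. Repeated division by $\varphi(x_1)$ and $\varphi(x_2)$ gives
$$p=\sum_{0\le i,l<k}x_1^ix_2^l\,p_{il}\big(\varphi(x_1),\varphi(x_2)\big),
\qquad\deg p_{il}\le3.$$
On each grid the $p_{il}(\varphi,\varphi)$ are constant, and the monomials
$x_1^ix_2^l$ are linearly independent. If $p=0$ on $Z_k$, then each $p_{il}$
vanishes on $Z$, and hence is zero. This proves the claim. By equivalence of
norms,
$$\max_\Delta|p|\le C\max_{Z_k}|p|\qquad\text{whenever }\deg p<4k.$$

Normalize $\max_\Delta|q_j|=1$. On $\Delta$ we have $1\le w_j\le4$. So
\eqref{eq:rep} gives $p_j^2\le(f_k+\varepsilon|x|^{6k})q_j^2$ wherever no
denominator vanishes, and then on all of $\Delta$ by continuity. In particular
$|p_j|\le C\sqrt\varepsilon$ on $Z_k$. Since $\deg p_j\le3k+D<4k$, it follows
that
$$\max_\Delta|p_j|\le C\sqrt\varepsilon .$$
If $\varepsilon=0$, then all $p_j$ vanish, which contradicts $f_k\ne0$.

Now fix a subset of $\Delta$ of positive area on which $f_k\ge c$. At almost
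every point of it, some term of \eqref{eq:rep} is at least $c/N$, and then
$|q_j|\le C\sqrt{\varepsilon N}$. By \eqref{eq:remez}, for each $j$ this happens
on a set of area at most $C(\varepsilon N)^{1/(2D)}$. Hence
$N(\varepsilon N)^{1/(2D)}\ge c$, which is the assertion.
\end{proof}

\begin{cor}\label{co:low}
\begin{itemize}
\item[(i)] For every $D$ there is a nonnegative ternary form which lies in
neither $\Sigma_m(D)$ nor $\mathcal M(D)$. So strict positivity cannot be
dropped from Theorems \ref{th:pd} and \ref{th:cop}, even with a larger absolute
constant.
\item[(ii)] For $n=3$ and $m=54$, the number of squares in Theorems
\ref{th:pd}(i) and \ref{th:cop}(i) is at least $c\kappa^{1/17}$ in the worst
case.
\item[(iii)] For every $n\ge3$ there is a positive definite form of degree $18$
outside $\Sigma_{18}(2)$. So for $3\le n\le5$, four is the least $D$ such that
$\Sigma_m(D)$ contains all positive definite forms of degree $m$ for every even
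$m$.
\end{itemize}
\end{cor}

\begin{proof}
For (i), take $k>D$ and $\varepsilon=0$ in Theorem \ref{th:low}. For (ii), take
$k=9$ and $D=8$; the form $\varepsilon^{-1}f_9+|x|^{54}$ lies between $1$ and
$1+C/\varepsilon$ on $S$.

(iii) Suppose that $f_3+\varepsilon|x|^{18}\in\Sigma_{18}(2)$. Collect the terms
with proportional denominators, to write it as $\sum_l\sigma_l/q_l^2$ with
$\sigma_l$ sos. Positive definite quadratic forms are irreducible over $\R$, so
the $q_l$ are pairwise coprime. Since the sum is a polynomial, each
$\sigma_l/q_l^2$ is a polynomial, that is, a ternary form of degree $18$. By
Carath\'eodory's theorem, $f_3+\varepsilon|x|^{18}$ is a nonnegative combination
of at most $190$ of them. This gives a representation \eqref{eq:rep} with $D=2$
and with $N$ bounded independently of $\varepsilon$. For small $\varepsilon>0$
this contradicts Theorem \ref{th:low}.

For $n>3$, add $x_4^{18}+\dots+x_n^{18}$ to this ternary form. Positive definite
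denominators remain positive definite when we set $x_4=\dots=x_n=0$. The last
assertion now follows from Theorem \ref{th:pd}(ii).
\end{proof}

\begin{ex}
Fix $k\ge2$, and let $\A$ be the tensor of order $6k$ and dimension $3$ with
$\A x^{6k}=f_k+\varepsilon|x|^{6k}$. A representation \eqref{eq:artin} by forms
with a common denominator of degree less than $k$ can be shortened to a number
of squares which depends only on $k$. So, by Theorem \ref{th:low}, for small
$\varepsilon>0$ every common denominator has degree at least $k$. By Theorem
\ref{th:pd}, the same form is a sum of squares of rational functions whose
denominators all have degree four.
\end{ex}

\begin{thebibliography}{99}

\bibitem{Ar} E. Artin, \"Uber die Zerlegung definiter Funktionen in Quadrate,
Abh. Math. Sem. Univ. Hamburg 5 (1927), 100--115.

\bibitem{BGP} G. Blekherman, J. Gouveia and J. Pfeiffer, Sums of squares on the
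hypercube, Math. Z. 284 (2016), 41--54.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for
polynomials in $n$ variables, Math. USSR-Izv. 7 (1973), 345--356.

\bibitem{CLR} M. D. Choi, T. Y. Lam and B. Reznick, Real zeros of positive
semidefinite forms I, Math. Z. 171 (1980), 1--26.

\bibitem{FF} K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere
and applications in quantum information theory, Math. Program. 190 (2021),
331--360.

\bibitem{Hi} A. C. Hindmarsh, Pick's conditions and analyticity, Pacific J.
Math. 27 (1968), 527--531.

\bibitem{LPR} H. Lombardi, D. Perrucci and M.-F. Roy, An elementary recursive
bound for effective Positivstellensatz and Hilbert's 17th problem, Mem. Amer.
Math. Soc. 263 (2020), no. 1277; arXiv:1404.2338.

\bibitem{NYZ} J. Nie, Z. Yang and X. Zhang, A complete semidefinite algorithm
for detecting copositive matrices and tensors, SIAM J. Optim. 28 (2018),
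2902--2921.

\bibitem{Pu} M. Putinar, Positive polynomials on compact semi-algebraic sets,
Indiana Univ. Math. J. 42 (1993), 969--984.

\bibitem{Qi} L. Qi, Symmetric nonnegative tensors and copositive tensors, Linear
Algebra Appl. 439 (2013), 228--238.

\bibitem{Re} B. Reznick, Uniform denominators in Hilbert's seventeenth problem,
Math. Z. 220 (1995), 75--97.

\bibitem{Ro} R. M. Robinson, Some definite polynomials which are not sums of
squares of real polynomials, in: Selected Questions of Algebra and Logic, Nauka,
Novosibirsk, 1973, 264--282.

\bibitem{SV} M. Schweighofer and L. F. Vargas, Sum-of-squares certificates for
copositivity via test states, arXiv:2310.12853.

\bibitem{SQ} Y. Song and L. Qi, Necessary and sufficient conditions for
copositive tensors, Linear Multilinear Algebra 63 (2015), 120--131;
arXiv:1302.6084.

\bibitem{St} G. Stengle, Complexity estimates for the Schm\"udgen
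Positivstellensatz, J. Complexity 12 (1996), 167--174.

\bibitem{TB} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda,
P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, Optimal degree bounds
for sum-of-squares representations, arXiv:2610.24638.

\bibitem{ZG} Y. Zhao and T. Gan, Sharp degree bounds for Putinar certificates in
terms of the positivity margin via analytic sums of squares, arXiv:2610.26976.

\end{thebibliography}

\end{document}
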